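# Optimal worst-case bounds for log barrier methods using a constant number of Hessians per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinder and Ye showed that a log barrier method reaches a $\mu$-approximate Fritz John point of a problem with nonconvex constraints in $O(\mu^{-7/4})$ iterations, each based on the Hessian of the Lagrangian. Under the same assumptions, and for the same first- and second-order termination criteria, we give a deterministic interior point method that needs $O(\mu^{-3/2})$ Hessians of the Lagrangian and $O(\mu^{-3/2})$ matrix factorizations in total. The number of evaluations is optimal in $\mu$. The bound requires no constraint qualification, has no logarithmic factors, and depends on the number of constraints only through the initial barrier gap. The method stores the Hessians of some constraints, and we prove that it recomputes only a constant number of them per iteration on average. Its subproblems require additional matrix-vector products. A variant finds approximate Fritz John points with the same number of evaluations and the arithmetic of $O(\mu^{-5/3})$ Newton steps.

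## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad a(x)\ge 0,
$$
where $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. Without a constraint qualification, a local minimizer need not be a KKT point, but it is a Fritz John point. Following Hinder and Ye [14], we call $x$ a *$\mu$-approximate Fritz John point* if there are multipliers $(\lambda_0,\lambda)\ge0$ with $\lambda_0+\|\lambda\|_1=1$ such that
$$
a(x)\ge0,\qquad \lambda_ia_i(x)\le2\mu\ \ \forall i,\qquad \|\lambda_0\nabla f(x)-\nabla a(x)^T\lambda\|_2\le\mu. \tag{1}
$$
Interior point methods (IPMs) look for such points by decreasing the log barrier
$$
\psi_\mu(x):=f(x)-\mu\sum_{i=1}^m\log a_i(x)\qquad\text{over}\qquad \mathcal X:=\{x:a(x)>0\}.
$$
They obtain second-order information from the Hessian of the Lagrangian $\mathcal L(x,y):=f(x)-y^Ta(x)$, which is a single $n\times n$ matrix. The IPM of [14] satisfies (1) after evaluating $O(\mu^{-7/4})$ such matrices. We reduce this to $O(\mu^{-3/2})$, which is best possible even without constraints.

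This rate calls for steps of length about $\mu^{1/2}$, along which the barrier is predicted to within $\mu^{3/2}$. A quadratic model of the barrier is not that accurate. For example, if $f(x)=x^2$ and $a(x)=\mu+x^2$, then
$$
\psi_\mu(x)-\psi_\mu(0)=\frac{x^4}{2\mu}+\cdots,
$$
so the quadratic model at $0$ has error of order $\mu$ at distance $\mu^{1/2}$. Giving each constraint its own quadratic model removes the difficulty, but costs $m+1$ Hessians per iteration.

Our main observation is that these constraint models can be very inaccurate, provided the Hessian of the Lagrangian is exact. Suppose constraint $i$ carries the fraction $\pi_i$ of the total multiplier mass. Then it is enough to recompute its Hessian about once every $1/\pi_i$ iterations, and to ignore its curvature when $\pi_i\lesssim\mu^{1/2}$. Since $\sum_i\pi_i\le1$, this suggests a constant number of Hessians per iteration.

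Two devices turn the observation into a proof. An $\ell_1$-type penalty on the change in the slacks absorbs the error from stale Hessians. A small perturbation of the barrier pays for the recomputations caused by changing multipliers.

**Outline.** The rest of this section fixes the assumptions and discusses earlier work. Section 2 describes the method. Section 3 analyzes its local model and its search directions. Section 4 counts the Hessians and proves the main result, Theorem 1. Section 5 compares this result with known lower and upper bounds.

### 1.1 Preliminaries

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|d\|_P^2=d^TPd$. The Jacobian $\nabla a(x)$ is $m\times n$. In formal statements, $O(\cdot)$ hides only absolute constants.

One *evaluation* at $(x,y)$ returns $\nabla f(x)$, $a(x)$, $\nabla a(x)$ and $\nabla^2_{xx}\mathcal L(x,y)$. Once $\nabla^2_{xx}\mathcal L(x,y)$ is known, the Hessian of a single constraint $a_i$ costs one more evaluation: increase $y_i$ by one and subtract.

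As in [14], arithmetic is exact and an $n\times n$ eigenvalue problem is charged $O(n^3)$ operations. Logarithms and roots have unit cost.

**Assumption 1.** Each $g\in\{f,a_1,\dots,a_m\}$ is twice continuously differentiable on $\mathbb R^n$. There are $L_1,L_2>0$ such that $\|\nabla^2g(x)\|\le L_1$ on $\mathcal X$, and $\|\nabla^2g(x)-\nabla^2g(x')\|\le L_2\|x-x'\|$ whenever the segment $[x,x']$ lies in $\mathcal X$.

**Assumption 2.** A parameter $\mu>0$ and a point $x^0\in\mathcal X$ are given, and $\Delta:=\psi_\mu(x^0)-\inf_{\mathcal X}\psi_\mu$ is finite.

Both follow from Assumptions 1 and 2 of [14]. The derivative bounds there are stated along lines, but the norm of a symmetric multilinear form on Euclidean space is attained on the diagonal.

### 1.2 Related work and motivation

Without constraints, cubic regularization finds a point with $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations [19], and this is optimal [3]. Barrier methods attain the same exponent for linear and conic constraints [8, 10, 12].

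For general nonconvex constraints, the closest result is Theorem 1 of Hinder and Ye [14]. It concerns the stationary interior points of Definition 1 below, whose tolerances are $\tau_l$ and $\tau_c$. Assuming
$$
\tau_c=\left(\frac{\tau_l^2\mu}{L_1}\right)^{1/2}\le1\qquad\text{and}\qquad\frac{L_2^2\mu}{L_1^3}\le1, \tag{2}
$$
it bounds the number of iterations by
$$
O\left(1+\frac\Delta\mu\left(\frac{L_1}{\tau_l^2\mu}\right)^{3/4}\right). \tag{3}
$$

Recent work has obtained further bounds under additional hypotheses. Hamad and Hinder [11] prove $O(\mu^{-5/3})$ for convex problems. Pei et al. [20] give an $O(\epsilon^{-3/2})$ IPM under assumptions that include a uniform lower bound on the singular values of a slack-augmented Jacobian. Jiang et al. [15] transfer optimal first-order rates to problems satisfying the linear independence constraint qualification.

The exponent $3/2$ is also known outside the IPM literature. Cartis, Gould and Toint obtain it in [4] with a weaker dual tolerance of order $\epsilon^{2/3}$. They obtain it in [5] by using the Hessian of every constraint at every iteration. Separate Taylor models of the component functions also underlie [7, 9, 18]. Our contribution is to reach this exponent for the criteria of [14] without a regularity assumption and without the factor $m$ in the number of Hessians.

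Several of our tools come from earlier work:

- The scaling of the step by the size of the multipliers, and the primal-dual correction at termination, follow [14].
- Reusing Hessians goes back to Shamanskii [21] and was analyzed globally in [6].
- Updating a stored slack only after it has changed by a constant factor is Karmarkar's partial updating [16]; see [17] for later developments.
- Using both signs of a negative curvature direction to cancel cubic terms appears in [2].

## 2 An IPM with cached constraint Hessians

We begin with the termination criteria. For $x\in\mathcal X$ and $S=\operatorname{diag}(a(x))$, let
$$
K(x,y):=\nabla^2_{xx}\mathcal L(x,y)+\mu\nabla a(x)^TS^{-2}\nabla a(x).
$$

**Definition 1** ([14]). A pair $(x,y)$ with $a(x)>0$ and $y>0$ is a *$(\mu,\tau_l,\tau_c)$-approximate second-order stationary interior point* (SIP) if
$$
|y_ia_i(x)-\mu|\le\frac{\tau_c\mu}2\ \ \forall i,\qquad\|\nabla_x\mathcal L(x,y)\|\le\tau_l\mu\sqrt{1+\|y\|_1}, \tag{SIP1}
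$$
$$
K(x,y)\succeq-\tau_c^{1/2}L_1(1+\|y\|_1)I. \tag{SIP2}
$$

The sign in (SIP2) is the one established in the proofs of [14]. If $\tau_l,\tau_c\le1$, then (SIP1) gives (1) with $(\lambda_0,\lambda)=(1,y)/(1+\|y\|_1)$.

**Parameters.** The method has an accuracy parameter $\gamma\in(0,10^{-6}]$, which will be of order $\mu^{1/2}$. It has a *gradient variant* and a *Newton variant*, which differ only in how the subproblem is solved. Put $\sigma:=\gamma$ in the former and $\sigma:=\gamma^{2/3}$ in the latter. In both cases,
$$
\gamma\le\sigma\le10^{-4},\qquad10\sigma\sqrt\gamma\le\gamma. \tag{4}
$$
Also put
$$
L:=\max\{L_1,(L_2^2\mu/\gamma^2)^{1/3}\},\qquad\Lambda:=\max\{L,L_1/\sqrt\gamma\},\qquad k:=\min\{m,\lceil4/\gamma\rceil\}.
$$

**The anchored barrier.** Each constraint has an *anchor* $\bar s_i>0$, which is an earlier value of its slack. Our merit function is
$$
\Psi(x):=f(x)+\mu\sum_ib_i(a_i(x)),\qquad b_i(s):=-\log s+\gamma\log\frac{(s+\bar s_i)^2}{4s\bar s_i}.
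$$
The added term is nonnegative and vanishes at $s=\bar s_i$. Hence $\Psi\ge\psi_\mu$, and moving an anchor to the current slack can only decrease $\Psi$.

**The local model.** At $x\in\mathcal X$ define
$$
s=a(x),\qquad y_i=\frac\mu{s_i},\qquad Y=Y(x)=1+\|y\|_1,\qquad\pi_i=\frac{y_i}Y,\qquad r=\sqrt{\frac\mu{LY}}.
$$
Note that $\sum_i\pi_i<1$. For a scaled step $z$, let
$$
\ell(z):=\frac{\mathcal L(x+rz,y)-\mathcal L(x,y)}\mu,\qquad w_i(z):=\frac{a_i(x+rz)}{s_i}-1.
$$
With $\phi_i(w):=b_i(s_i(1+w))-b_i(s_i)+w$, we have the exact identity
$$
\Psi(x+rz)-\Psi(x)=\mu\Big(\ell(z)+\sum_i\phi_i(w_i(z))\Big). \tag{5}
$$

Let $\hat\ell$ be the second-order Taylor polynomial of $\ell$ at $0$, and let $H$ be its Hessian. Given stored approximations $B_i$ of $\nabla^2a_i(x)$, we model $w_i$ by
$$
\hat w_i(z):=(Jz)_i+\tfrac12z^TQ_iz,\qquad J:=rS^{-1}\nabla a(x),\qquad Q_i:=r^2B_i/s_i.
$$
Let $\rho(w):=\gamma(\sqrt{w^2+\gamma^2}-\gamma)$ be the usual smoothing of $\gamma|w|$. The model, the regularizer and the subproblem objective are
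$$
M(z):=\hat\ell(z)+\sum_i\phi_i(\hat w_i(z)),\qquad R(z):=8\gamma\|z\|^2+\sum_i\rho(\hat w_i(z)),\qquad F:=M+R.
$$
We write $\chi_i:=\phi_i+\rho$, and $\chi'(w)$ for the vector with entries $\chi_i'(w_i)$.

**Algorithm 1 (IPM with cached Hessians).** Start with $x=x^0$, $\bar s=a(x^0)$ and an empty cache $\mathcal C$. Each iteration consists of the following steps.

1. For every $i$ with $a_i(x)/\bar s_i\notin[1/2,2]$, *reset* the anchor: $\bar s_i\gets a_i(x)$.
2. Let $\mathcal C$ index the $k$ smallest anchors, breaking ties by index. Set $B_i=0$ for $i\notin\mathcal C$. *Refresh* $i\in\mathcal C$, by setting $B_i\gets\nabla^2a_i(x)$ and its age $\alpha_i\gets0$, in either of two cases:
   - (a) $i$ has just entered $\mathcal C$, or its anchor has just been reset;
   - (b) case (a) does not apply and $\pi_i\alpha_i>1/2$.
3. Run Algorithm 2 to obtain $z$, and let $x^+=x+rz$. Add $Y(x)^{-1/2}$ to $\alpha_i$ for every $i\in\mathcal C$.
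4. If Algorithm 2 reported *descent*, set $x\gets x^+$ and begin the next iteration.
5. Otherwise it also returned a vector $v$. Let $y_i^+=(1-v_i)y_i$. If $\lambda_{\min}(K(x^+,y^+))\ge-8\gamma\Lambda Y(x^+)$, **return** $(x^+,y^+)$.
6. Let $u$ be a unit eigenvector for this eigenvalue, and let $t=\sqrt{\mu/(\Lambda Y(x^+))}$. Set $x$ to a point $x'\in\{x^+\pm tu\}$ minimizing $\nabla f(x^+)^Tx'+\mu\sum_ib_i(a_i(x'))$.

**Algorithm 2 (subproblem solver).** Start with $z=0$. Each pass consists of the following steps.

1. Let $v=\chi'(\hat w(z))$, $\hat J=\nabla\hat w(z)$ and $W=H+16\gamma I+\sum_iv_iQ_i$.
2. (Newton variant only.) If $W+6\hat J^T\hat J$ has an eigenvalue below $-3\sigma$, take a corresponding eigenvector $d$ with $\|d\|^2=\sigma$ and $\nabla F(z)^Td\le0$. Set $\delta=\infty$ and go to step 4.
3. Let $(D,A)=(8I,J)$ in the gradient variant and $(D,A)=(W+4\sigma I,\hat J)$ in the Newton variant. Set
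$$
P=D+8A^TA,\qquad\delta=\|\nabla F(z)\|_{P^{-1}},\qquad d=-\frac\sigma{\max\{\sigma,\delta\}}P^{-1}\nabla F(z).
$$
4. Set $z\gets z+d$. If $M(z)\le-\gamma/8$, **return** $z$ and report *descent*. Otherwise, if $\delta\le\sigma$, **return** $(z,v+8Ad)$ and report *stationary*.

Algorithm 2 performs no evaluations. In the gradient variant $P$ does not change between passes, so it is factorized once per call.

## 3 Lemmas on the local model and the search directions

Assumption 1 is in force throughout this section. We fix $x\in\mathcal X$ and symmetric matrices $B_i$ satisfying
$$
\|B_i\|\le L_1,\qquad\pi_i\|B_i-\nabla^2a_i(x)\|\le\gamma L\qquad\forall i. \tag{6}
$$
Section 4 shows that Algorithm 1 maintains (6).

### 3.1 The accuracy of the cached model

The definitions of $r$ and $L$ give
$$
\frac{r^2}{s_i}=\frac{\pi_i}L,\qquad\frac{r^2Y}\mu=\frac1L,\qquad L_2r\le\frac{\gamma L}{\sqrt Y}. \tag{7}
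$$
Since $\sum_i\pi_i<1$, it follows that
$$
\|H\|\le1,\qquad\|Q_i\|\le\pi_i,\qquad\|\nabla\hat w(z)-\nabla\hat w(z')\|\le\|z-z'\|. \tag{8}
$$

The function $\rho$ satisfies $|\rho'|\le\gamma$, $0\le\rho''\le1$ and $|w|\le\gamma+\rho(w)/\gamma$. In particular,
$$
R(z)<\gamma/8\quad\Longrightarrow\quad\|z\|\le\tfrac18\ \text{ and }\ \|\hat w(z)\|_\infty\le\tfrac18+\gamma. \tag{9}
$$
The error in the model of constraint $i$ will be proportional to $e_i:=\min\{\gamma,\pi_i\}$. These weights satisfy
$$
\|e\|_1\le1,\qquad\|e\|\le\sqrt\gamma,\qquad\sum_ie_i|\hat w_i|\le\gamma+\sum_i\rho(\hat w_i). \tag{10}
$$

We first check that anchoring barely changes the derivatives of the barrier.

**Lemma 1.** For any anchor $\bar s_i>0$, any $w>-1$ and any $j\ge1$, there is $\nu\in[1-\gamma,1+\gamma]$ such that
$$
\frac{d^j}{dw^j}\big(\phi_i(w)-w\big)=\frac{(-1)^j(j-1)!\,\nu}{(1+w)^j}.
$$
Consequently $|\phi_i'(w)|\le\frac32(|w|+\gamma)$ for $|w|\le\frac13$. For $|w|\le\frac14$,
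$$
|\chi_i'(w)|\le\tfrac32|w|+\tfrac52\gamma\le\tfrac12,\qquad0\le\chi_i''(w)\le3.
$$

*Proof.* Up to a constant, $b_i(s)=-(1+\gamma)\log s+2\gamma\log(s+\bar s_i)$. Hence
$$
b_i^{(j)}(s)=\frac{(-1)^j(j-1)!}{s^j}\left[1+\gamma-2\gamma\Big(\frac s{s+\bar s_i}\Big)^j\right],
$$
and the bracket lies in $[1-\gamma,1+\gamma]$. The remaining claims follow from the cases $j=1,2$ and the bounds on $\rho'$ and $\rho''$. ∎

The next lemma shows that half of the regularizer covers the whole error of the model on the set
$$
Z:=\{z:\|z\|\le\tfrac14,\ \|\hat w(z)\|_\infty\le\tfrac14\}.
$$

**Lemma 2.** Let $z\in Z$. Then $[x,x+rz]\subseteq\mathcal X$ and $\|w(z)\|_\infty\le\frac13$. At the point $z$,
$$
\begin{aligned}
|\ell-\hat\ell|&\le\tfrac\gamma6\|z\|^3,&\|\nabla\ell-\nabla\hat\ell\|&\le\tfrac\gamma2\|z\|^2,\\
|w_i-\hat w_i|&\le e_i\|z\|^2,&\|\nabla w_i-\nabla\hat w_i\|&\le2e_i\|z\|.
\end{aligned} \tag{11}
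$$
Moreover,
$$
\Psi(x+rz)-\Psi(x)\le\mu\big(M(z)+\tfrac12R(z)\big). \tag{12}
$$

*Proof.* By (8), $|(Jz)_i|\le\frac14+\frac1{32}$. By (7), $\|\nabla^2w_i\|\le\pi_i\le1$ at arguments corresponding to points of $\mathcal X$. Suppose $\theta\in(0,1]$ and $x+\theta'rz\in\mathcal X$ for all $\theta'\in[0,\theta)$. Taylor's theorem then gives $|w_i(\theta z)|\le\frac14+\frac1{16}<\frac13$ for all $i$. Thus the segment has no first point outside the open set $\mathcal X$. This proves the first two claims.

On this segment, (7) shows that $\nabla^2\ell$ is $\gamma$-Lipschitz and $\nabla^2w_i$ is $\gamma\pi_i$-Lipschitz. By (6), $\|\nabla^2w_i(0)-Q_i\|\le\gamma$. Therefore, along the segment,
$$
\|\nabla^2w_i-Q_i\|\le\min\{2\pi_i,\ \gamma+\gamma\pi_i\}\le2e_i.
$$
Integration gives (11).

By the mean value theorem, Lemma 1 and $|w_i-\hat w_i|\le\gamma/16$,
$$
|\phi_i(w_i)-\phi_i(\hat w_i)|\le\tfrac32\big(|\hat w_i|+\tfrac{17}{16}\gamma\big)e_i\|z\|^2.
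$$
Sum over $i$, use (10), and add the error in $\hat\ell$. The total error is at most
$$
\|z\|^2\Big(\tfrac\gamma{24}+\tfrac{99}{32}\gamma+\tfrac32\sum_i\rho(\hat w_i)\Big)\le4\gamma\|z\|^2+\tfrac3{32}\sum_i\rho(\hat w_i)\le\tfrac12R(z).
$$
Now (12) follows from (5). ∎

### 3.2 Solving the subproblem

Define the primal-dual residual
$$
G(z,v):=\nabla\hat\ell(z)+16\gamma z+\nabla\hat w(z)^Tv,
$$
so that $\nabla F(z)=G(z,\chi'(\hat w(z)))$.

**Lemma 3.** Algorithm 2 is well defined and stops within $1+\gamma/(4\sigma^2)$ passes, at a point $z\in Z$ with $F(z)\le0$. If it reports *stationary*, its output $(z,v)$ satisfies
$$
R(z)<\gamma/8,\qquad\|G(z,v)\|\le10\gamma,\qquad\|v-\chi'(\hat w(z))\|\le10\sigma. \tag{13}
$$

*Proof.* We show inductively that every pass starts with $F(z)\le0$ and $M(z)>-\gamma/8$. This holds at $z=0$. It implies $R(z)<\gamma/8$, so (9) applies. By (8) and Lemma 1, $\|W\|\le1+16\gamma+\frac12\le1.6$.

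For any $d$, (8) gives
$$
\hat w(z+d)-\hat w(z)=\hat Jd+q,\qquad q_i=\tfrac12d^TQ_id,\qquad\|q\|\le\tfrac12\|d\|^2.
$$
If $\|d\|^2\le\sigma$ and $\|\hat Jd\|^2\le\sigma$, then $z+d\in Z$ by (4) and (9). For such $d$, the bound $\chi_i''\le3$ yields
$$
\begin{aligned}
F(z+d)-F(z)&\le\nabla F(z)^Td+\tfrac12d^TWd+\tfrac32\|\hat Jd+q\|^2\\
&\le\nabla F(z)^Td+\tfrac12d^TWd+3\|\hat Jd\|^2+\tfrac34\|d\|^4.
\end{aligned} \tag{14}
$$

*Directions from step 2.* Here $6\|\hat Jd\|^2\le\|W\|\sigma$, so (14) applies. It shows that $F$ changes by at most $-\frac32\sigma^2+\frac34\sigma^2\le-\frac12\sigma^2$.

*Directions from step 3.* In the Newton variant, the test in step 2 has failed, so $P\succeq2\hat J^T\hat J+\sigma I$. In the gradient variant, $\|d\|_P^2=8(\|d\|^2+\|Jd\|^2)$, and (8) and (9) give
$$
\|\hat Jd\|^2\le\big(\|Jd\|+\tfrac18\|d\|\big)^2\le\tfrac{65}{64}\big(\|d\|^2+\|Jd\|^2\big).
$$
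In both variants $P\succ0$ and $\|d\|_P=\min\{\sigma,\delta\}$. Hence
$$
\|d\|^2\le\sigma,\qquad\|Ad\|\le\sigma/\sqrt2,\qquad\|\hat Jd\|\le\sigma/\sqrt2, \tag{15}
$$
and (14) applies.

The last three terms of (14) sum to at most $\frac12\|d\|_P^2$. In the gradient variant this holds because $0.8+3\cdot\frac{65}{64}+\frac34\sigma\le4$. In the Newton variant it holds because $\frac34\|d\|^4\le2\sigma\|d\|^2$. Thus
$$
F(z+d)-F(z)\le-\tfrac12\min\{\sigma,\delta\}^2.
$$

In all cases $F$ does not increase, and the test in step 4 completes the induction. Every pass except the last decreases $F$ by at least $\sigma^2/2$ and ends with $F\ge M>-\gamma/8$. This bounds the number of passes.

*The stationary case.* Let $z,v,d$ be the quantities in steps 1–3 of the last pass. The output is $z^+=z+d$ and $v^+=v+8Ad$. Since $F(z^+)\le0$ and $M(z^+)>-\gamma/8$, we have $R(z^+)<\gamma/8$.

As $\delta\le\sigma$, we have $G(z,v)=-Dd-8A^TAd$. Also $G(z^+,v)=G(z,v)+Wd$. Therefore
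$$
G(z^+,v^+)=(W-D)d+8\big(\nabla\hat w(z^+)-A\big)^TAd.
$$
In the gradient variant, $\|d\|,\|Ad\|\le\gamma/\sqrt8$ and $\|\nabla\hat w(z^+)-J\|\le\frac14$. The residual then has norm at most $(9.6+2)\gamma/\sqrt8\le10\gamma$. In the Newton variant, (8) and (15) bound its norm by
$$
4\sigma\|d\|+8\|d\|\|Ad\|\le(4+4\sqrt2)\sigma^{3/2}\le10\gamma.
$$
Finally, Lemma 1 and (15) give
$$
\|v^+-\chi'(\hat w(z^+))\|\le8\|Ad\|+3\big(\|\hat Jd\|+\tfrac12\|d\|^2\big)\le10\sigma.\qquad∎
$$

### 3.3 Directions of negative curvature

The next lemma will be applied at the point $x^+$ of Algorithm 1. It does not involve the matrices $B_i$.

**Lemma 4.** Let $x\in\mathcal X$, and let $\tilde y$ satisfy $|\tilde y_ia_i(x)-\mu|\le16\sigma\mu$ for all $i$. Suppose a unit vector $u$ satisfies $u^TK(x,\tilde y)u<-8\gamma\Lambda Y(x)$, and let $t=\sqrt{\mu/(\Lambda Y(x))}$. Then $[x-tu,x+tu]\subseteq\mathcal X$. If $x'\in\{x\pm tu\}$ minimizes $\nabla f(x)^Tx'+\mu\sum_ib_i(a_i(x'))$, then
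$$
\Psi(x')\le\Psi(x)-\gamma\mu.
$$

*Proof.* Define $s,y,Y,\pi,\phi_i$ at $x$, and let $\theta=\gamma^{1/4}\le0.032$. The definition of $\Lambda$ and (7) give
$$
t^2L_1Y/\mu\le\theta^2,\qquad t^3L_2Y/\mu\le\gamma. \tag{16}
$$
Put
$$
\omega=tS^{-1}\nabla a(x)u,\qquad h=\frac{t^2}\mu u^T\nabla^2_{xx}\mathcal L(x,y)u.
$$
Replacing $y$ by $\tilde y$ changes $h$ by at most $16\sigma\theta^2\le2\gamma$. The hypothesis therefore implies
$$
h+\|\omega\|^2\le-6\gamma. \tag{17}
$$
Since $|h|\le\theta^2$, it follows that $\|\omega\|\le\theta$.

The first-exit argument of Lemma 2 now shows that the segment lies in $\mathcal X$. It also shows that the vectors $w^\pm$ with entries $a_i(x\pm tu)/s_i-1$ satisfy $|w_i^\pm\mp\omega_i|\le\theta^2\pi_i/2$. Hence $\|w^\pm\|\le1.02\theta\le\frac1{30}$.

Write $w^\pm=q\pm p$. Taylor's theorem and (16) give $|q_i|\le\theta^2\pi_i/2$ and $|p_i-\omega_i|\le\gamma\pi_i/6$. Thus
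$$
\|q\|_1\le\theta^2/2,\qquad\|p\|^2\le\|\omega\|^2+\gamma/50\le1.01\theta^2.
$$

By Lemma 1, for $|w|\le\frac1{30}$,
$$
\phi_i(w)\le\phi_i'(0)w+\tfrac{1+\gamma}2w^2+\tfrac16\phi_i'''(0)w^3+\tfrac13w^4,
$$
where $|\phi_i'(0)|\le\gamma$ and $|\phi_i'''(0)|\le2(1+\gamma)$. Averaged over the two signs, the first three powers of $w_i^\pm$ are $q_i$, $p_i^2+q_i^2$ and $3p_i^2q_i+q_i^3$. Therefore
$$
\begin{aligned}
\frac12\sum_{\pm}\sum_i\phi_i(w_i^\pm)
&\le\gamma\|q\|_1+\tfrac{1+\gamma}2\big(\|p\|^2+\|q\|_1^2\big)+\tfrac{1+\gamma}3\big(3\|p\|^2\|q\|_1+\|q\|_1^3\big)+\tfrac13(1.02\theta)^4\\
&\le\tfrac12\|\omega\|^2+(0.01+0.14+0.51+0.37)\gamma.
\end{aligned}
$$
The average of $\mathcal L(x\pm tu,y)-\mathcal L(x,y)$ is at most $\mu(h/2+\gamma/6)$. By (5) and (17), the average of $\Psi(x\pm tu)-\Psi(x)$ is at most $-1.8\gamma\mu$.

At the two points $x\pm tu$, the selection criterion differs from $\Psi$ by a common constant plus an error of size at most $L_2t^3/6\le\gamma\mu/6$. So $\Psi(x')$ exceeds the average by at most $\gamma\mu/6$. ∎

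## 4 Evaluation bounds for finding approximate Fritz John points

Lemma 5 shows that an approximate stationary point of the model is approximately stationary for the original problem. Lemma 6 shows that each iteration makes progress, and Lemma 7 counts the refreshes. Theorem 1 then follows.

**Lemma 5.** Suppose Assumption 1, (6) and (13) hold. Let $x^+=x+rz$ and $y_i^+=(1-v_i)y_i$. Then $x^+\in\mathcal X$, $y^+>0$, and
$$
|y_i^+a_i(x^+)-\mu|\le16\sigma\mu\ \ \forall i,\qquad\|\nabla_x\mathcal L(x^+,y^+)\|\le16\gamma\sqrt{\mu L(1+\|y^+\|_1)}.
$$

*Proof.* By (9), $z\in Z$ and $\|z\|\le\frac18$, so Lemma 2 applies. Lemma 1 and (13) give
$$
|v_i|\le\tfrac32\big(\tfrac18+\gamma\big)+\tfrac52\gamma+10\sigma\le\tfrac15.
$$
Hence $y^+>0$ and $1+\|y^+\|_1\ge\frac45Y$.

For complementarity, note that $y_i^+a_i(x^+)/\mu=(1-v_i)(1+w_i)$. By Lemma 1 and (13),
$$
1-v_i=\frac\nu{1+\hat w_i}+\xi,\qquad|\nu-1|\le\gamma,\qquad|\xi|\le\gamma+10\sigma\le11\sigma.
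$$
By (11), the ratio $(1+w_i)/(1+\hat w_i)$ is within $\gamma/48$ of one. Thus
$$
|(1-v_i)(1+w_i)-1|\le\gamma+(1+\gamma)\tfrac\gamma{48}+\tfrac{44}3\sigma\le16\sigma.
$$

For the gradient, Lemma 1, (4), (10) and (13) give
$$
\sum_ie_i|v_i|\le\tfrac32\big(\gamma+\tfrac\gamma8\big)+\tfrac52\gamma+10\sigma\sqrt\gamma\le6\gamma.
$$
We have $\frac r\mu\nabla_x\mathcal L(x^+,y^+)=\nabla\ell(z)+\nabla w(z)^Tv$. By (11), the norm of this vector is at most
$$
\|G(z,v)\|+16\gamma\|z\|+\tfrac\gamma2\|z\|^2+2\|z\|\sum_ie_i|v_i|\le14\gamma.
$$
The claim follows from $\mu/r=\sqrt{\mu LY}$ and $14\sqrt{5/4}\le16$. ∎

**Lemma 6.** Under Assumptions 1 and 2, every iteration of Algorithm 1 has the following properties.

1. Condition (6) holds after step 2.
2. The iterate moves along a polygonal path in $\mathcal X$ of length at most $2r$.
3. Unless the algorithm returns, steps 3–6 decrease $\Psi$ by at least $\gamma\mu/16$.

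*Proof.* Assume the lemma holds for all earlier iterations. Each $B_i$ is zero or a Hessian at a point of $\mathcal X$, so $\|B_i\|\le L_1$.

Let $i\in\mathcal C$. By property 2 and (7), each earlier iteration changed $\nabla^2a_i$ by at most $2L_2r\le2\gamma LY^{-1/2}$, with that iteration's values of $r$ and $Y$. Hence $\|B_i-\nabla^2a_i(x)\|\le2\gamma L\alpha_i$. After step 2 we have $\pi_i\alpha_i\le\frac12$, so (6) holds for $i$.

Let $i\notin\mathcal C$. Then $k<m$, so $k\ge4/\gamma$. Every $j\in\mathcal C$ satisfies
$$
s_j\le2\bar s_j\le2\bar s_i\le4s_i,
$$
and hence $\pi_j\ge\pi_i/4$. Summing over $j\in\mathcal C$ gives $\pi_i\le4/k\le\gamma$. Since $B_i=0$, (6) holds for $i$. This proves property 1.

Lemmas 2 and 3 now give $[x,x^+]\subseteq\mathcal X$, $\|x^+-x\|\le r/4$ and
$$
\Psi(x^+)-\Psi(x)\le\tfrac\mu2\big(M(z)+F(z)\big)\le\tfrac\mu2M(z)\le0.
$$
If *descent* is reported, then $M(z)\le-\gamma/8$, which proves properties 2 and 3.

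Otherwise Lemma 5 applies. If the algorithm does not return, Lemma 4 with $\tilde y=y^+$ shows that step 6 stays in $\mathcal X$ and decreases $\Psi$ by at least $\gamma\mu$. Since $a(x^+)\le\frac43a(x)$, we have $Y(x^+)\ge\frac34Y(x)$. Thus $t\le\sqrt{4/3}\,r$, and the path has length at most $2r$. ∎

The next lemma removes the factor $m$. If the multipliers were constant, its second bound would follow directly from $\sum_i\pi_i<1$. The difficulty is that $\pi_i$ can grow while $y_i$ stays fixed, because other multipliers shrink.

**Lemma 7.** Suppose the first $T$ iterations contain $N$ anchor resets. Then they contain at most $k+2N$ refreshes of type (a) and at most $6T$ refreshes of type (b).

*Proof.* The first iteration makes $k$ refreshes. Changing one anchor brings at most one new index into the set of the $k$ smallest anchors. Each reset therefore causes at most two refreshes of type (a): one for itself and one for an entering index.

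For type (b), write $Y_j$ for the value of $Y$ at the start of iteration $j$. Associate with each refresh of type (b) an *epoch* $E=(i,j_0,j_1)$. Here $i$ is the constraint, $j_1=j_1(E)$ is the iteration of the refresh, and $j_0<j_1$ is the iteration of the preceding refresh of $i$.

No refresh of type (a) intervenes. Hence $i$ stays in $\mathcal C$ and keeps the same anchor from step 2 of iteration $j_0$ through iteration $j_1$. With $c_E:=\mu/(2\bar s_i)$, step 1 ensures that
$$
c_E\le y_i\le4c_E\qquad\text{in iterations }j_0,\dots,j_1. \tag{18}
$$
The test $\pi_i\alpha_i>\frac12$ at iteration $j_1$ then implies
$$
1<8\sum_{j=j_0}^{j_1-1}\frac1{\sqrt{Y_j}}\cdot\frac{c_E}{Y_{j_1}}. \tag{19}
$$

Fix an iteration $j$, and consider the epochs with $j_0\le j<j_1$. They belong to distinct constraints. List them as $E_1,\dots,E_p$ in order of nonincreasing $j_1$, and write $c_l=c_{E_l}$.

Iteration $j_1(E_l)$ lies in the range (18) of each of $E_1,\dots,E_l$. Therefore $Y_{j_1(E_l)}\ge1+c_1+\dots+c_l$. Likewise $Y_j\ge1+c_1+\dots+c_p$. It follows that
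$$
\sum_{l=1}^p\frac{c_l}{Y_{j_1(E_l)}}\le\sum_{l=1}^p\frac{c_l}{1+c_1+\dots+c_l}\le\log(1+c_1+\dots+c_p)\le\log Y_j.
$$
Now sum (19) over all epochs and exchange the order of summation. The number of epochs is at most
$$
8\sum_{j=1}^T\frac{\log Y_j}{\sqrt{Y_j}}\le6T,
$$
because $(\log Y)/\sqrt Y\le\frac34$ for all $Y\ge1$. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\tau_l>0$ and $\tau_c\in(0,1]$, and define
$$
\Gamma:=\max\left\{\frac1{\tau_c},\ \Big(\frac{L_1}{\tau_l^2\mu}\Big)^{1/2},\ \Big(\frac{L_2}{\tau_l^3\mu}\Big)^{1/2},\ \frac{L_2^2\mu}{L_1^3\tau_c^{3/2}}\right\}.
$$
Run Algorithm 1 with $\gamma=10^{-6}/\Gamma$. For the Newton variant only, assume also that $\Gamma\ge\tau_c^{-3/2}$. Then the algorithm returns a $(\mu,\tau_l,\tau_c)$-approximate second-order SIP after
$$
O\Big(1+\frac{\Gamma\Delta}\mu\Big)\ \text{iterations}\qquad\text{and}\qquad O\Big(\min\{m,\Gamma\}+\frac{\Gamma\Delta}\mu\Big)\ \text{evaluations},
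$$
all at strictly feasible points. The arithmetic per iteration is as follows.

- The gradient variant uses one Cholesky factorization and at most one eigenvalue computation, both of order $n$. Its total cost is $O\big(n^3+mn^2+\Gamma(\min\{m,\Gamma\}n^2+mn)\big)$.
- The Newton variant costs $O\big(\Gamma^{1/3}(n^3+mn^2)\big)$.

*Proof.* Initially $\Psi(x^0)=\psi_\mu(x^0)$, and $\Psi\ge\psi_\mu$ for every choice of anchors. If $s/\bar s_i\notin[\frac12,2]$, then $(s+\bar s_i)^2/(4s\bar s_i)\ge\frac98$. Each reset therefore decreases $\Psi$ by at least $\gamma\mu\log\frac98\ge\gamma\mu/9$.

Suppose $T$ iterations have been performed, with $N$ resets. Lemma 6 gives
$$
\frac{T-1}{16}+\frac N9\le\frac\Delta{\gamma\mu}.
$$
This proves termination and the iteration bound.

Apart from refreshes, an iteration uses at most five evaluations: two at $x$, one at $x^+$, and two in step 6. By Lemma 7, the total is at most $11T+k+2N$. This proves the evaluation bound.

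We next check the output $(x^+,y^+)$. In both variants $16\sigma\le\tau_c/2$. The second and third terms of $\Gamma$ give
$$
16\gamma\sqrt{\mu L}=16\max\big\{\gamma\sqrt{\mu L_1},\ (\gamma\mu)^{2/3}L_2^{1/3}\big\}\le\tau_l\mu.
$$
So Lemma 5 yields (SIP1). The complementarity bound in Lemma 5 also gives $8Y(x^+)\le9(1+\|y^+\|_1)$. The first and fourth terms of $\Gamma$ give
$$
9\gamma\Lambda=9\max\big\{\sqrt\gamma\,L_1,\ (\gamma\mu L_2^2)^{1/3}\big\}\le\tau_c^{1/2}L_1.
$$
Thus the test in step 5 implies (SIP2).

Finally, forming and decomposing any one of the matrices $P$, $K$ and $W+6\hat J^T\hat J$ costs $O(n^3+mn^2)$. By Lemma 3, the Newton variant makes $O(\Gamma^{1/3})$ passes per iteration. The gradient variant makes $O(\Gamma)$ passes with a fixed $P$. Each of these costs $O(kn^2+mn)$, since at most $k$ of the $Q_i$ are nonzero. ∎

**Corollary 1.** Suppose Assumptions 1 and 2 hold, together with the conditions (2) of Hinder and Ye. Then the gradient variant returns a $(\mu,\tau_l,\tau_c)$-approximate second-order SIP after
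$$
O\left(\frac{\Delta+\mu}{\mu^{3/2}}\left(\frac{L_1^{1/2}}{\tau_l}+\frac{L_2^{1/2}}{\tau_l^{3/2}}\right)\right) \tag{20}
$$
iterations, evaluations and matrix factorizations.

*Proof.* Let $\beta=L_2^2\mu/L_1^3\le1$. Under (2), the four terms of $\Gamma$ equal $\tau_c^{-1}$, $\tau_c^{-1}$, $\beta^{1/4}\tau_c^{-3/2}$ and $\beta\tau_c^{-3/2}$. The maximum is therefore attained by the second or third term. Apply Theorem 1. ∎

## 5 Comparison with existing results

**The bound of Hinder and Ye.** In the notation of the last proof, (3) is $O(1+\tau_c^{-3/2}\Delta/\mu)$. Theorem 1 multiplies its main term by $\max\{\tau_c^{1/2},\beta^{1/4}\}$. This factor never exceeds one, and it is of order $\mu^{1/4}$ for fixed $L_1,L_2,\tau_l$. The additive term $\min\{m,\Gamma\}$ pays for filling the cache initially, and is absorbed whenever $\Delta\ge\mu$.

For approximate Fritz John points one may take $\tau_l=\tau_c=1$, and then both variants apply. Table 1 compares the resulting bounds.

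| Method | Setting | $n\times n$ Hessians | Arithmetic |
|---|---|---|---|
| Hinder and Ye [14] | nonconvex | $\mu^{-7/4}$ | $\mu^{-7/4}\mathcal W$ |
| Hamad and Hinder [11], up to logarithms | convex | $\mu^{-5/3}$ | $\mu^{-5/3}\mathcal W$ |
| Cartis, Gould and Toint [5] | nonconvex, different criterion | $(m+1)\mu^{-3/2}$ | a quadratically constrained subproblem per iteration |
| Theorem 1, gradient variant | nonconvex | $\mu^{-3/2}$ | $\mu^{-3/2}\mathcal W+\mu^{-2}(\min\{m,\mu^{-1/2}\}n^2+mn)$ |
| Theorem 1, Newton variant | nonconvex | $\mu^{-3/2}$ | $\mu^{-5/3}\mathcal W$ |

*Table 1. Orders of growth for fixed initial gap and Lipschitz constants. Here $\mathcal W=n^3+mn^2$ is the cost of one dense Newton step.*

When $n\ge\Gamma\min\{m,\Gamma\}$, an iteration of the gradient variant costs $O(\mathcal W)$, as does an iteration of [14]. In that regime the total arithmetic is $O(\mu^{-3/2}\mathcal W)$. For smaller $n$, the passes of Algorithm 2 can dominate, and we do not prove this arithmetic bound. For Fritz John points, the Newton variant improves both columns of [14] for all $n$ and $m$.

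Like the method of [14], ours needs bounds on the Lipschitz constants. It also stores $k$ matrices. We have not optimized the numerical constants.

**Optimality.** Carmon, Duchi, Hinder and Sidford [3, Theorems 1 and 2] prove the following. Consider any deterministic or randomized algorithm with access to derivatives of all orders. In sufficiently high dimension, there is a smooth $f$ with $L_2$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$ on which it needs $\Omega(\Delta L_2^{1/2}\epsilon^{-3/2})$ queries to reach $\|\nabla f\|\le\epsilon$.

Their instances are rescalings of functions whose Hessians are bounded by an absolute constant, and they satisfy $\|\nabla^2f\|=O(\sqrt{L_2\epsilon})$. They therefore obey any fixed bound $L_1$ once $\epsilon$ is small.

Add the constraint $a_1\equiv1$ to such an instance, and let $\mu\le\frac14$. Then (SIP1) forces $\|\nabla f\|\le2\tau_l\mu$, and (1) forces $\|\nabla f\|\le2\mu$. So the exponent $3/2$ in the number of evaluations is optimal for both criteria. When $L_2\ge\tau_lL_1$ and $\mu$ is small, (20) is optimal up to an absolute constant.

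**Unscaled KKT points.** Hinder and Ye also give a two-phase method for infeasible starting points. It returns $x$ and $y\ge0$ satisfying either the KKT conditions
$$
a(x)\ge-\epsilon_{\rm opt}\mathbf 1,\qquad\|\nabla_x\mathcal L(x,y)\|\le\epsilon_{\rm opt},\qquad y_ia_i(x)\le\epsilon_{\rm opt}\ \ \forall i, \tag{21}
$$
or, for some scalar $\zeta$, the local infeasibility conditions
$$
\begin{gathered}
\min_ia_i(x)<-\epsilon_{\rm opt}/2,\qquad\|y\|_1=1,\qquad\|\nabla a(x)^Ty\|\le\epsilon_{\rm inf},\\
a(x)+\zeta\mathbf 1\ge0,\qquad y_i(a_i(x)+\zeta)\le\epsilon_{\rm inf}\epsilon_{\rm opt}\ \ \forall i.
\end{gathered} \tag{22}
$$
For $\epsilon_{\rm opt}\le\epsilon_{\rm inf}$, their bound is $O(\epsilon_{\rm opt}^{-7/4}\epsilon_{\rm inf}^{-3/4})$. They compare it with $O(\epsilon_{\rm opt}^{-2}\epsilon_{\rm inf}^{-3/2})$ for the related criteria of [1].

In this range their first phase takes $O(\epsilon_{\rm opt}^{-1}\epsilon_{\rm inf}^{-1})$ iterations. It produces either (22) or a point with $a(x)\ge-\frac12\epsilon_{\rm opt}\mathbf 1$. The following claim, proved in Appendix A, replaces the second phase and lowers the overall bound to $O(\epsilon_{\rm opt}^{-3/2}\epsilon_{\rm inf}^{-1/2})$.

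**Claim 1.** Let $\epsilon_{\rm opt}\in(0,1]$, $\epsilon_{\rm inf}\in(0,1/m]$ and $a(x^0)\ge-\frac12\epsilon_{\rm opt}\mathbf 1$. Suppose Assumption 1 holds for the constraints $\tilde a:=a+\epsilon_{\rm opt}\mathbf 1$, with $L_1=L_2=\bar L\ge1$. On the set $\{\tilde a>0\}$, suppose that
$$
\|\nabla f\|\le L_0,\qquad a_i\le\bar a\ \ \forall i,\qquad f\ge f(x^0)-\Delta_f,
$$
where $L_0\ge1$ and $\bar a\ge0$. Let $\bar\Delta:=\Delta_f+m\epsilon_{\rm opt}\log(2+2\bar a/\epsilon_{\rm opt})$. Then a point satisfying (21) or (22) can be found with
$$
O\big(\bar\Delta\,(L_0\bar L)^{1/2}\,\epsilon_{\rm opt}^{-3/2}\epsilon_{\rm inf}^{-1/2}\big)
$$
evaluations.

A commented-out table row in the arXiv source of [14] indicates the same two exponents for a method with quadratically constrained subproblems, apparently from Hinder's thesis [13]. We have not verified that result. What we claim here is that these exponents bound the total number of Lagrangian Hessians.

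## Appendix A. Proof of Claim 1

Let $\kappa=\epsilon_{\rm inf}/(2L_0)\le1$. Apply Theorem 1 to the objective $\kappa f$ and the constraints $\tilde a$, with $\mu=\kappa\epsilon_{\rm opt}/2$ and $\tau_l=\tau_c=1$. Then
$$
\Gamma=\sqrt{\bar L/\mu}=2\sqrt{\frac{L_0\bar L}{\epsilon_{\rm opt}\epsilon_{\rm inf}}},\qquad
\frac\Delta\mu\le\frac{\kappa\Delta_f}\mu+m\log\frac{\bar a+\epsilon_{\rm opt}}{\epsilon_{\rm opt}/2}\le\frac{2\bar\Delta}{\epsilon_{\rm opt}}.
$$
Since $\bar\Delta/\epsilon_{\rm opt}\ge\log2$, the number of evaluations is as claimed. The output $(x,y)$ satisfies $\tilde a(x)>0$, $y>0$, and
$$
y_i\tilde a_i(x)\le\tfrac32\mu\ \ \forall i,\qquad\|\kappa\nabla f(x)-\nabla a(x)^Ty\|\le\mu\sqrt{1+\|y\|_1}.
$$

If $\|y\|_1\le1$, let $\hat y=y/\kappa$. Then $\|\nabla f(x)-\nabla a(x)^T\hat y\|\le\epsilon_{\rm opt}/\sqrt2$ and $\hat y_ia_i(x)\le\frac34\epsilon_{\rm opt}$. Hence $(x,\hat y)$ satisfies (21).

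If $\|y\|_1>1$, let $\hat y=y/\|y\|_1$. Since $\mu\le\epsilon_{\rm inf}\epsilon_{\rm opt}/4$,
$$
\|\nabla a(x)^T\hat y\|\le\kappa L_0+\sqrt2\mu\le\epsilon_{\rm inf},\qquad\hat y_i\tilde a_i(x)\le\tfrac38\epsilon_{\rm inf}\epsilon_{\rm opt}\ \ \forall i.
$$
Some index has $\hat y_i\ge1/m\ge\epsilon_{\rm inf}$. For this index $\tilde a_i(x)\le\frac38\epsilon_{\rm opt}$, so $a_i(x)<-\epsilon_{\rm opt}/2$. Thus $(x,\hat y)$ satisfies (22) with $\zeta=\epsilon_{\rm opt}$. ∎
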